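\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{cite,microtype,algorithm,hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\tO}{\widetilde O}

\title{Fast Schulze Voting from Noisy Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schulze winners among $m$ candidates can be found in near-quadratic time from the matrix of pairwise margins, but the algorithm of Sornat, Vassilevska Williams and Xu (EC '21) spends at least $nm^{3/2}$ time obtaining that matrix from $n$ ballots. We show that the matrix is not needed when the ballots are noisy. Our Monte Carlo algorithm finds the exact set of winners and a ranking consistent with the Schulze order. Suppose that every pair of candidates receives independent uniformly random utilities from a constant fraction of the voters, and that an adversary fixes all other utilities in advance. Then the expected time is within logarithmic factors of one $m\times n$ by $n\times m$ matrix product. For $n=m^k$ this is $nm^{1+1/(4k)+o(1)}$ when $k\ge 1/2$. When $k\le 1/2$ it is $m^{2+o(1)}$, which is optimal under the randomized strong exponential time hypothesis. Under the same noise, computing the matrix of margins remains as hard as in the worst case.
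\end{abstract}

\section{Introduction}

The Schulze method decides an election from ranked ballots. For every two candidates it takes the margin by which one would defeat the other in a two-way contest, and it treats these margins as the edge weights of a directed graph, the \emph{weighted majority graph}. A path is as strong as its lightest edge. One candidate beats another if its strongest path to the other is stronger than every path back. This relation is a partial order, and the unbeaten candidates win~\cite{Sch11}. The method elects a Condorcet winner whenever there is one, and many organizations use it~\cite{Sch18}.

An election with $n$ voters and $m$ candidates is normally decided in two steps: tally the ballots into the graph, and then search the graph. The second step is now fast. Sornat, Vassilevska Williams and Xu~\cite{SVX} find all winners in expected time $O(m^2\log^4m)$, and Arora, Eppstein and Huynh~\cite{AEH} find one winner in expected time $O(m^2\log m)$ by quickselect. As the latter authors point out, this leaves the more expensive first step untouched. Direct tallying takes time $O(nm^2)$. Using the dominance product algorithm of Matou\v{s}ek~\cite{Mat91}, Sornat et al.\ reduce this, up to subpolynomial factors, to
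\begin{equation}\label{eq:old}
\min_s\ \bigl(\MM(m,sn)+nm^2/s\bigr),
\end{equation}
where $\MM(m,n)$ is the time to multiply an $m\times n$ matrix by an $n\times m$ matrix. However fast matrix multiplication becomes, \eqref{eq:old} is at least $nm^{3/2}$, for an input of size $nm$. For $n=\Theta(m)$ they prove that tallying is equivalent to the dominance product. They also ask whether a winner can be found faster without tallying, and give evidence against this by a reduction from the dominating pairs problem.

The elections built by that reduction turn on a constant number of votes. It is natural to ask what happens when the ballots contain some randomness, in the spirit of smoothed analysis~\cite{ST04}. Baumeister, Hogrebe and Rothe~\cite{BHR20} and Xia~\cite{Xia20} brought this viewpoint to social choice, and Xia and Zheng applied it to rules whose winners are NP-hard to compute~\cite{XZ21,XZ22}. Xia~\cite{Xia21} analyzed the smoothed probability of a Schulze tie for a fixed number of candidates. We know of no earlier smoothed bound on the time to compute the Schulze method.

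Our main result is that noisy elections can be decided exactly, without tallying, at the cost of an ordinary matrix product. Each voter ranks the candidates by utility. An adversary fixes some utilities, and the others are then drawn uniformly at random. The election has \emph{noise $R$} if, for every pair of candidates, at least $R$ voters have random utilities for both. Our algorithm outputs all Schulze winners and a linear extension of the Schulze order. It is correct with high probability on every input, and on elections with noise $R$ its expected time is
\[
\tO\bigl(\MM(m,\lceil n^2/R\rceil)\bigr),
\]
where $\tO$ hides powers of $\log(mn)$ (\cref{thm:main}). It needs to know neither $R$ nor which utilities were random. The time is $\tO(\MM(m,n))$ if, for instance, one percent of the ballots are uniformly random and the rest are chosen beforehand by an adversary. The same holds for bounded utilities with Gaussian errors of constant variance, for Plackett--Luce voters with bounded weight ratios, and for Mallows voters with dispersion $1-O(1/m)$ (\cref{cor:models}). \Cref{tab:exponents} shows the resulting exponents.

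\begin{table}[H]
\centering
\begin{tabular}{l||cccc}
Number of voters $n$ & $m^{1/2}$ & $m$ & $m^2$ & $m^5$\\
\hline\hline
Tallying by \eqref{eq:old}, any election & 2.147 & 2.589 & 3.552 & 6.523\\
This paper, noise $\Omega(n)$ & 2 & 2.25 & 3.125 & 6.05\\
Size of the input & 1.5 & 2 & 3 & 6
\end{tabular}
\caption{Exponents of $m$. Both running times use the matrix multiplication bounds \eqref{eq:mm}.}
\label{tab:exponents}
\end{table}

The algorithm estimates all margins with one matrix product and then computes only $\tO(m)$ of them exactly. Rounding first and refining where necessary is a known route to smoothed bounds, developed by Beier and V\"ocking~\cite{BV06} for independently perturbed coefficients. Margins, however, are not independent: moving one candidate on one ballot can change $m-1$ of them. Nor does the noise separate them. With $m$ uniformly random ballots, the $\Theta(m^2)$ margins take only $\tO(\sqrt m)$ distinct values with high probability.

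The main work is therefore to prove that the near ties \emph{that a path search encounters} are sparse. \Cref{thm:sparse} shows that, with high probability, every valid system of upper bounds of the kind such searches produce is nearly tight on only $O(\log^2(mn))$ pairs per candidate. This holds on all subsets of candidates at once, so it applies to subproblems chosen after seeing the ballots. We use it with a quicksort built on the pivoting step of Arora et al. They showed that recursing into the subgraph induced by one side of a pivot can give a wrong answer. Splitting each side further, by its strength of connection to the pivot, makes the recursion correct.

We do not improve the worst-case time. In \cref{sec:barriers} we show that noise does not make tallying easier, and that our bound for $n\le\sqrt m$ and linear noise is conditionally optimal.

\section{Preliminaries}

\subsection{The Schulze method}

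Let $M$ be a set of $m\ge2$ candidates. A ballot is a ranking of $M$, with ties allowed. Throughout, $L=\lceil\log_2(mn)\rceil$.

\begin{definition}
Let $P(x,y)$ be the number of voters who strictly prefer $x$ to $y$. The \emph{margin} $w(x,y)=P(x,y)-P(y,x)$ is the weight of the edge $(x,y)$ in the complete directed graph on $M$. The \emph{strength} of a walk is its minimum edge weight. Let $B(x,y)$ be the maximum strength of a walk from $x$ to $y$, with $B(x,x)=\infty$. In the \emph{Schulze order}, $x$ \emph{beats} $y$ if $B(x,y)>B(y,x)$. A \emph{winner} is an unbeaten candidate. A \emph{Schulze ranking} is a list of all candidates in which nobody beats an earlier candidate.
\end{definition}

We write $\lambda(x,y)=\min\{B(x,y),B(y,x)\}$. Thus $x$ beats $y$ exactly when $B(x,y)>\lambda(x,y)$. Concatenating walks gives $B(x,z)\ge\min\{B(x,y),B(y,z)\}$, and hence
\begin{equation}\label{eq:ultra}
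\lambda(x,z)\ge\min\{\lambda(x,y),\lambda(y,z)\}.
\end{equation}
The function $\lambda$ describes the hierarchy of strong components studied by Tarjan~\cite{Tar83}. If $u$ comes after $v$ in a Schulze ranking, then
\begin{equation}\label{eq:back}
w(u,v)\le B(u,v)=\lambda(u,v).
\end{equation}

\subsection{Noisy elections}

\begin{definition}\label{def:noise}
In a \emph{noisy election}, an adversary chooses for each voter $t$ a set $W_t\subseteq M$ and a real utility $U_t(x)$ for each $x\notin W_t$. Then all utilities $U_t(x)$ with $x\in W_t$ are drawn independently and uniformly from $[0,1)$. Voter $t$ prefers $x$ to $y$ when $U_t(x)>U_t(y)$. The election has \emph{noise $R$} if every pair of candidates is contained in at least $R$ of the sets $W_t$.
\end{definition}

An algorithm sees only the ballots. Several standard distributions are mixtures of noisy elections. Recall that a Mallows ballot with dispersion $\varphi\in(0,1]$ has probability proportional to $\varphi^j$, where $j$ is the number of pairs on which it disagrees with a central ranking.

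\begin{lemma}\label{lem:models}
Each of the following ballots can be generated as in \cref{def:noise}, with a random choice of $W_t$ and of the fixed utilities, so that every pair is contained in $W_t$ with probability at least $\gamma$.
\begin{enumerate}
\item An arbitrary ballot, replaced by a uniformly random one with probability $\varepsilon$; here $\gamma=\varepsilon$.
\item A ballot from independent utilities, each with density at least $\varepsilon$ throughout $(0,1)$; here $\gamma=\varepsilon^2$.
\item A Mallows ballot with any central ranking; here $\gamma=\varphi^{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $W_t$ is $M$ or empty. In the second, each utility is a mixture that gives weight $\varepsilon$ to the uniform distribution.

For the third we use the coupling of Edwards and Sokal~\cite{ES88}. Draw $U\in[0,1)^M$ with density proportional to $\varphi^j$. Then mark each pair that agrees with the central ranking, independently with probability $1-\varphi$. In the joint density every unmarked pair contributes a factor $\varphi$, whether it agrees or not. So, given the marks, $U$ is uniform subject to agreement on the marked pairs. Let $W_t$ consist of the candidates in no marked pair. Their utilities are then uniform and independent of each other and of the remaining utilities. Fewer than $2m$ pairs involve one of two given candidates, so both are in $W_t$ with probability at least $\varphi^{2m}$.
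\end{proof}

The second case covers utilities in $[0,1]$ with independent Gaussian errors of constant variance, for a constant $\varepsilon$. It also covers the Plackett--Luce model with weights $\alpha_x\in[\varepsilon,1]$, which is generated by utilities with densities $\alpha_xz^{\alpha_x-1}$ on $(0,1)$.

\subsection{Matrix multiplication}

We only multiply matrices with entries in $\{-1,0,1\}$. We use the facts that $\MM(m,n)=\Omega(m^2+mn)$ and $\MM(m,jn)=O(j\cdot\MM(m,n))$. The recent bound $\omega\le9/4$ on the exponent of square matrix multiplication~\cite{Ope26} and its rectangular extension~\cite{Uzn26,ABZ26} give, for fixed $k>0$,
\begin{equation}\label{eq:mm}
\MM(m,m^k)\le
\begin{cases}
m^{2+o(1)} & \text{if } k\le1/2,\\
m^{1+k+1/(4k)+o(1)} & \text{if } k\ge1/2.
\end{cases}
\end{equation}
Only our explicit exponents depend on \eqref{eq:mm}.

\section{Algorithm and its analysis}

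The algorithm has a positive integer parameter $\delta$, its precision, which we choose in \cref{sec:time}.

\subsection{Subroutines}

We first estimate all margins, by applying the random sign sketch of Alon, Matias and Szegedy~\cite{AMS99} to the binary expansions of the ranks.

\begin{lemma}\label{lem:estimate}
For any ballots, in time $\tO(\MM(m,n+\lceil n^2/\delta^2\rceil))$ we can compute integers $\bar w(x,y)$ such that, with probability at least $1-(mn)^{-5}$, all pairs satisfy
\begin{equation}\label{eq:estimate}
w(x,y)\le\bar w(x,y)<w(x,y)+\delta.
\end{equation}
\end{lemma}

\begin{proof}
Represent each ballot by integer scores with $\ell=\lceil\log_2m\rceil$ bits, larger scores being better. Let $b_{ti}(x)$ be the $i$th most significant bit of the score of $x$ on ballot $t$, and let $q_{ti}(x)$ be the string of bits before it. Then $P(x,y)$ is the number of pairs $(t,i)$ with $q_{ti}(x)=q_{ti}(y)$, $b_{ti}(x)=1$ and $b_{ti}(y)=0$.

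Let $s=\lceil256\,n\ell L/\delta^2\rceil$. For every $t$, $i$, $j\le s$ and string $q$ of length $i-1$, choose an independent random sign $\xi_{tij}(q)$. Compute
\[
\widehat P(x,y)=\frac1s\sum_{t,i,j}\bigl[b_{ti}(x)\,\xi_{tij}(q_{ti}(x))\bigr]\cdot\bigl[(1-b_{ti}(y))\,\xi_{tij}(q_{ti}(y))\bigr]
\]
for all $x$ and $y$, by a matrix product with inner dimension $n\ell s$. The terms with equal prefixes contribute exactly $P(x,y)$. For fixed $x$ and $y$, the other nonzero terms of the sum are at most $n\ell s$ independent random signs. By Hoeffding's inequality, $|\widehat P(x,y)-P(x,y)|\ge\delta/4$ with probability at most $2\exp(-\delta^2s/(32n\ell))\le2e^{-8L}$. Set $\bar w(x,y)=\lfloor\widehat P(x,y)-\widehat P(y,x)+\delta/2\rfloor$ and take a union bound.
\end{proof}

Until \cref{sec:time} we assume \eqref{eq:estimate}. To \emph{count} an edge $e$ is to compute $w(e)$ from the ballots, in time $O(n)$, and replace $\bar w(e)$ by it. No edge is counted twice. When $\delta=1$ the estimates are exact and all edges are regarded as counted from the start.

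\begin{definition}
A \emph{subproblem} is a pair $(X,f)$, with $X\subseteq M$ and $f$ an integer, such that
\begin{itemize}
\item[(S1)] $\lambda(x,y)\ge f$ for all $x,y\in X$, and
\item[(S2)] every walk of strength greater than $f$ that starts and ends in $X$ stays in $X$.
\end{itemize}
\end{definition}

For example, $(M,-n)$ is a subproblem. The second subroutine grows a tree of maxmin-weight paths and counts an edge only when it is about to use it, as in algorithms for spanning trees with uncertain weights~\cite{HEKMR08}.

\begin{algorithm}[H]
\caption{Forward search from $p$ in a subproblem $(X,f)$}
\label{alg:search}
\begin{enumerate}
\item Declare $p$ settled.
\item While $X$ has an unsettled vertex:
\begin{enumerate}
\item Let $e$ maximize $\bar w$ among the edges from settled to unsettled vertices of $X$.
\item If $\bar w(e)\le f$, stop.
\item If $e$ has not been counted, count it. Otherwise, settle its head.
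\end{enumerate}
\end{enumerate}
\end{algorithm}

Let $x_1=p,x_2,\dots,x_c$ be the settled vertices in order, and let $g_i>f$ be the weight of the edge that settles $x_{i+1}$. Since the estimates are upper bounds, $g_i$ is the largest true weight of an edge from $\{x_1,\dots,x_i\}$ to the rest of $X$.

\begin{lemma}\label{lem:search}
For $j>1$ we have $B(p,x_j)=\min\{g_1,\dots,g_{j-1}\}$, and $B(p,x)=f$ for every unsettled $x\in X$. Apart from counting edges, the search takes time $O(cm\log m)$.
\end{lemma}

\begin{proof}
The edges that settle $x_2,\dots,x_j$ contain a path from $p$ to $x_j$, which has at least the stated strength. A stronger path would stay in $X$ by (S2), and would leave $\{x_1,\dots,x_i\}$ for every $i<j$, which is impossible. No edge of weight greater than $f$ leads from a settled to an unsettled vertex of $X$ at the end. So an unsettled $x$ has $B(p,x)\le f$ by (S2), with equality by (S1). For the time bound, keep the edges out of settled vertices in a heap.
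\end{proof}

The \emph{backward search} is the same procedure with all edges reversed. It finds the values $B(x,p)$.

\subsection{The main algorithm}

Arora et al.~\cite{AEH} use two searches from a pivot to find who beats it, who is incomparable with it, and who is beaten by it. We divide these three sets further according to the \emph{level} $\lambda(p,x)$ of each candidate. The pivot itself has level $\infty$.

\begin{algorithm}[H]
\caption{Quicksort for a subproblem $(X,f)$}
\label{alg:sort}
\begin{enumerate}
\item Choose $p\in X$ uniformly at random, and search forward and backward from $p$.
\item Partition $X\setminus\{p\}$ into \emph{classes}. A candidate of level $\tau$ goes into $H_\tau$ if it beats $p$, into $L_\tau$ if $p$ beats it, and into $I_\tau$ otherwise.
\item For each nonempty class $Y$, of level $\tau$, sort $(Y,\tau)$ recursively.
\item Output the classes $H_\tau$ by increasing $\tau$, then $p$, and then, for decreasing $\tau$, the class $I_\tau$ followed by $L_\tau$.
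\end{enumerate}
\end{algorithm}

This is a weighted relative of the strong components algorithm of Coppersmith, Fleischer, Hendrickson and P{\i}nar~\cite{CFHP05}. When the graph is given, a Schulze ranking can also be obtained in near-quadratic time from Tarjan's hierarchy~\cite{Tar83}. We use quicksort because the edges that it counts have a simple structure.

\begin{lemma}\label{lem:classes}
Each class $Y$ of level $\tau$ gives a subproblem $(Y,\tau)$. If distinct $x,y\in X$ are not in a common class, then
\begin{equation}\label{eq:split}
\lambda(x,y)=\min\{\lambda(p,x),\lambda(p,y)\}.
\end{equation}
\end{lemma}

\begin{proof}
Property (S1) follows from \eqref{eq:ultra}. Let $z$ lie on a walk of strength greater than $\tau$ from $x\in Y$ to $y\in Y$. Since $\tau\ge f$, we have $z\in X$. Going through $x$ and $y$ gives $B(p,z)\ge\tau$ and $B(z,p)\ge\tau$. Moreover,
\[
B(p,x)>\tau\ \Longrightarrow\ B(p,z)>\tau\ \Longrightarrow\ B(p,y)>\tau.
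\]
The first and last conditions are equivalent, because $x$ and $y$ share a class, so all three are. In the same way $B(z,p)>\tau$ if and only if $B(x,p)>\tau$. Hence $z\in Y$, proving (S2).

For \eqref{eq:split}, suppose that $x$ has the smaller level $\tau$. Then $\lambda(x,y)\ge\tau$ by \eqref{eq:ultra}. If the inequality were strict, (S2) would put $y$ in the class of $x$.
\end{proof}

\begin{lemma}\label{lem:ranking}
Applied to $(M,-n)$, \cref{alg:sort} outputs a Schulze ranking $\pi$ and determines all values of $\lambda$. If $x,y,z$ appear in this order in $\pi$, then $\lambda(x,z)\le\lambda(y,z)$. The list $\pi'$ obtained by placing $I_\tau$ directly after $H_\tau$ in every call is also a Schulze ranking.
\end{lemma}

\begin{proof}
The value $\lambda(x,y)$ is given by \eqref{eq:split} in the deepest call that contains both $x$ and $y$. Consider that call, and let $\tau=\lambda(x,y)$. Let $Z$ be the set of its candidates with level greater than $\tau$, including $p$. Then $x$ and $y$ are in two different groups among $H_\tau,Z,I_\tau,L_\tau$.

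In these groups, $B(\cdot,p)>\tau$ holds exactly on $H_\tau\cup Z$, and $B(p,\cdot)>\tau$ holds exactly on $Z\cup L_\tau$. Suppose that $x$ beats $y$, so that $B(x,y)>\tau$. Then the first property passes from $y$ to $x$, and the second passes from $x$ to $y$. It follows that $x\in H_\tau$ or $y\in L_\tau$. In either case $x$ precedes $y$ in both $\pi$ and $\pi'$.

Now let $x,y,z$ appear in this order in $\pi$. The deepest call containing $x$ and $z$ also contains $y$. Along its output the levels first rise and then fall, so the levels of $y$ and $z$ are both at least $\min\{\lambda(p,x),\lambda(p,z)\}=\lambda(x,z)$. Apply \eqref{eq:ultra}.
\end{proof}

The recursion may be deep, but no candidate is settled often.

\begin{lemma}\label{lem:settled}
The expected number of settled vertices, summed over all searches, is at most $2m\log_2(m+1)$.
\end{lemma}

\begin{proof}
Fix $x$. In a call $(X,f)$ containing $x$, let $N=\{y\in X:B(y,x)>f\}$. The forward search settles $x$ exactly when $p\in N$. Let $N_p\subseteq N\setminus\{p\}$ be the corresponding set in the recursive call that receives $x$ when the pivot is $p$, with $N_x=\emptyset$.

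We claim that $y\in N_p$ and $p\in N_y$ cannot both hold. If they did, then $\lambda(p,x)=\lambda(p,y)=\lambda(y,x)$; call this value $\tau$. From $p\in N_y$ we get $B(p,x)>\tau$, so $p$ beats $x$. Since $y$ shares the class of $x$, also $p$ beats $y$. Symmetrically $y$ beats $p$, a contradiction. Thus the average of $|N_p|$ over $p\in N$ is at most $(|N|-1)/2$.

By induction on $|X|$, the expected number of forward searches that settle $x$, in this call and below it, is at most $\log_2(|N|+1)$. For $p\notin N$ this follows from $N_p\subseteq N$. Given $p\in N$, concavity bounds the expectation by $1+\log_2((|N|-1)/2+1)=\log_2(|N|+1)$. Backward searches are symmetric.
\end{proof}

\subsection{All winners}

Call an edge $(u,v)$ \emph{decisive} if $w(u,v)>\lambda(u,v)$. Let $h(v)$ be the minimum of $\lambda(u,v)$ over the decisive edges into $v$, or $\infty$ if there are none.

\begin{lemma}\label{lem:winners}
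A candidate $x$ is a winner if and only if $\lambda(v,x)\le h(v)$ for every $v\in M$.
\end{lemma}

\begin{proof}
Suppose that $(u,v)$ is decisive and $\lambda(v,x)>\tau=\lambda(u,v)$. Then $B(u,x)>\tau$, while \eqref{eq:ultra} gives $\lambda(u,x)\le\tau$. So $u$ beats $x$.

Conversely, suppose that $y$ beats $x$, and take a path from $y$ to $x$ of strength greater than $\tau=\lambda(x,y)$. Let $v$ be its first vertex with $\lambda(v,x)>\tau$, and let $u$ be the preceding vertex. By \eqref{eq:ultra}, $\lambda(u,v)\le\tau<w(u,v)$. Hence $h(v)\le\tau<\lambda(v,x)$.
\end{proof}

\begin{algorithm}[H]
\caption{All winners, given $\pi$ and $\lambda$}
\label{alg:winners}
\begin{enumerate}
\item For each $v$, scan the candidates $u$ that precede $v$ in $\pi$, starting from the first:
\begin{enumerate}
\item If $\bar w(u,v)>\lambda(u,v)$ and the edge has not been counted, count it.
\item If $\bar w(u,v)>\lambda(u,v)$ still holds, set $h(v)=\lambda(u,v)$ and end the scan.
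\end{enumerate}
If the scan reaches $v$, set $h(v)=\infty$.
\item Output the candidates that satisfy the condition of \cref{lem:winners}.
\end{enumerate}
\end{algorithm}

By \eqref{eq:back}, every decisive edge into $v$ comes from an earlier candidate. By \cref{lem:ranking}, the first one found minimizes $\lambda(u,v)$. So the algorithm is correct. Apart from counting edges it takes time $O(m^2)$.

\subsection{The number of counted edges}

Almost every edge that we count turns out to lie at, or a little below, an upper bound of the following form.

\begin{definition}\label{def:staircase}
A \emph{staircase} on a set $Y\subseteq M$ consists of functions $a,b\colon Y\to\{0,\dots,m\}$ and a symmetric function $d$ from pairs of distinct elements of $Y$ to $\{-n,\dots,n\}$, such that $d(x,z)\ge\min\{d(x,y),d(y,z)\}$ for distinct $x,y,z$. An edge $(u,v)$ within $Y$ is \emph{constrained} if $a(u)<b(v)$. The staircase is \emph{valid} if $w(u,v)\le d(u,v)$ for every constrained edge. A constrained edge is a \emph{near tie} if $w(u,v)>d(u,v)-\delta$.

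Put $K=128L$ and $D=4KL$. The ballots are \emph{$\delta$-sparse} if every valid staircase, on every set $Y$, has at most $D|Y|$ near ties.
\end{definition}

\begin{lemma}\label{lem:counts}
On $\delta$-sparse ballots, \cref{alg:sort,alg:winners} count $O(mL^3)$ edges in expectation.
\end{lemma}

\begin{proof}
We divide the counted edges into three kinds.

First consider edges counted by a forward search that eventually settles both ends. On its settled vertices put $a(x_i)=b(x_i)=i$, and $d(x_i,x_j)=\min\{g_i,\dots,g_{j-1}\}$ for $i<j$. This is a valid staircase. Suppose that $(x_i,x_j)$ is counted when $r$ vertices are settled, so that $i\le r<j$. Its estimate is then the largest available, and so is at least $g_r\ge d(x_i,x_j)$. By \eqref{eq:estimate} it is a near tie. Thus there are at most $D$ such edges per settled vertex. Backward searches are the same, with $a(x_i)=b(x_i)=m-i$. By \cref{lem:settled} the expected total is $O(Dm\log m)$.

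Next consider an edge $(u,v)$ counted by a search in $(X,f)$ that leaves one end unsettled. Its estimate exceeded $f$, so $w(u,v)>f-\delta$. In a forward search the unsettled set is $H_f\cup I_f$ and contains $v$, so $u$ follows $v$ in $\pi'$. In a backward search the unsettled set is $I_f\cup L_f$ and contains $u$, so $u$ follows $v$ in $\pi$. In both cases $\lambda(u,v)=f$ by \eqref{eq:split}. By \eqref{eq:back}, each of these two rankings gives a valid staircase on $M$, with $d=\lambda$, that constrains the edges from later to earlier candidates. The edge is a near tie of one of them. There are at most $2Dm$ such edges over the whole recursion.

Finally, for \cref{alg:winners}, let $d=\lambda$, let $a(u)$ be the position of $u$ in $\pi$, and let $b(v)$ be the position at which the scan for $v$ ends. This staircase is valid. Every edge counted by a scan, except possibly the one that ends it, is a near tie. This gives at most $Dm+m$ edges.
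\end{proof}

\subsection{Near ties in noisy elections}

We now show that noisy elections are sparse for $\delta$ almost as large as $\sqrt R$. Suppose that a staircase has many near ties. Any chosen subset of them can be turned into violations by small changes to the ballots, and the changed ballots reveal which subset was chosen. So an outcome with many near ties and no violation is greatly outnumbered by other outcomes. To keep the changes from interfering with one another, we first pass to a subgraph of small maximum degree. The following argument is due to Pyber~\cite{Pyb85}.

\begin{lemma}\label{lem:pyber}
Suppose that a simple undirected graph has $r$ vertices, $1\le r\le2^L$, and at least $2KLr$ edges. Then it has a subgraph with some number $c\ge2$ of vertices, maximum degree at most $K$, and at least $Kc/4$ edges.
\end{lemma}

\begin{proof}
Pass to a bipartite subgraph with at least half of the edges. By deleting vertices of small degree, pass to a nonempty subgraph of minimum degree at least $KL$. Name its sides $A_0$ and $B_0$ so that $|B_0|\le|A_0|$.

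For $i=1,\dots,KL$, let $A_i$ be a minimal nonempty subset of $A_{i-1}$ whose neighborhood $B_i$, in the remaining edges, has size at most $|A_i|$. Such a set exists, because all neighbors of $A_{i-1}$ lie in $B_{i-1}$. Every vertex of $A_i$ still has an edge, so minimality gives $|B_i|=|A_i|$ and Hall's condition. Remove a perfect matching between $A_i$ and $B_i$.

The vertex sets of these matchings are nested. Divide the matchings into $L$ consecutive blocks of $K$. Their sizes lie between $1$ and $2^L$, so in some block the last is at least half as large as the first. The union of that block is the required subgraph.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $\delta$ be an integer with $K\le\delta\le\sqrt R/(1024K)$. An election with noise $R$ is $\delta$-sparse with probability at least $1-(mn)^{-10}$.
\end{theorem}

\begin{proof}
Divide $[0,1)$ into $Q=1024K$ equal intervals, called \emph{cells}. For a pair $e$ of candidates, let $T_e$ be the set of voters $t$ such that both candidates belong to $W_t$ and have utilities in the same cell. Put $N_e=|T_e|$. For a third candidate $y$, let $T_{e,y}$ consist of the voters of $T_e$ for whom $U_t(y)$ also lies in that cell. We use the same notation when $e$ is a directed edge.

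\paragraph{Typical behavior.}
Suppose that $e$ is contained in $R_e\ge R$ of the sets $W_t$. Each of those voters independently belongs to $T_e$ with probability $1/Q$, and to $T_{e,y}$ with probability at most $1/Q^2$. Also $R_e/Q^2\ge\delta^2\ge K^2$. By Chernoff bounds, each of the inequalities $N_e\ge R_e/(2Q)$ and $|T_{e,y}|\le2R_e/Q^2$ fails with probability at most $e^{-K}$. When they all hold,
\begin{equation}\label{eq:cells}
N_e\ge512K\delta^2\quad\text{and}\quad|T_{e,y}|\le4N_e/Q\qquad\text{for all $e$ and $y$.}
\end{equation}

Reveal the cell of each random utility, and, for each voter and cell, the unordered set of random utilities in it. These values are almost surely distinct. What remains is to assign them to the candidates in each cell. This is a uniformly random \emph{outcome} from a finite set $\Omega$. Call an outcome \emph{balanced} if, for every edge $e=(u,v)$, the number of voters in $T_e$ who prefer $u$ to $v$ is within $\sqrt{KN_e}$ of $N_e/2$. By Hoeffding's inequality this fails for a given pair with probability at most $e^{-K}$. Thus \eqref{eq:cells} holds and the outcome is balanced, except with probability at most $3m^3e^{-K}$.

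\paragraph{One staircase.}
Fix revealed information satisfying \eqref{eq:cells}, and fix a staircase on a set $C$ of $c\ge2$ candidates. Let $\mathcal A$ be the set of balanced outcomes in which this staircase is valid and has a set $F$ of at least $Kc/4$ near ties, no two on the same pair and at most $K$ at any candidate. For each $\sigma\in\mathcal A$ choose one such set $F(\sigma)$. We claim that
\begin{equation}\label{eq:one}
|\mathcal A|/|\Omega|\le2\,(2/3)^{Kc/4}.
\end{equation}
Put $\beta_e=\sqrt{KN_e}+2K\delta$. By \eqref{eq:cells} we have $\beta_e\delta\le N_e/8$. Consequently $N_e/2-\beta_e\ge N_e/4$, and
\begin{equation}\label{eq:ratio}
\left(\frac{N_e/2-\beta_e}{N_e/2+\beta_e}\right)^{\delta}\ge1-\frac{4\beta_e\delta}{N_e}\ge\frac12.
\end{equation}

Let $\sigma\in\mathcal A$ and $J\subseteq F(\sigma)$. A \emph{plan} for $(\sigma,J)$ gives each edge $e=(u,v)\in J$ a list of $\delta$ voters from $T_e$ who prefer $v$ to $u$ in $\sigma$, subject to two conditions.
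\begin{itemize}
\item[(P1)] No voter occurs twice in the lists of the edges at any one candidate.
\item[(P2)] For all distinct $x,y\in C$, there are at most $\delta/8$ pairs $(e,t)$ such that $e\in J$ is incident with $x$ but not $y$, voter $t$ is on the list of $e$, and $t\in T_{e,y}$.
\end{itemize}
To execute the plan, exchange $U_t(u)$ with $U_t(v)$ for every $(u,v)\in J$ and every voter $t$ on its list. By (P1), exchanges on the same ballot involve disjoint pairs. The result is an outcome $\sigma'\in\Omega$, and repeating the exchanges restores $\sigma$.

\paragraph{There are many plans.}
Fill the lists one entry at a time. For an entry of the list of $e$, condition (P1) excludes at most $2K\delta$ voters. Since $\sigma$ is balanced, at least $\lceil N_e/2-\beta_e\rceil$ voters remain available. Choose uniformly among exactly that many of them, say those with the smallest indices.

Whatever the earlier choices were, the entry lies in $T_{e,y}$ with probability at most $(4N_e/Q)/(N_e/4)=16/Q$. At most $K\delta$ entries belong to edges at $x$. So the number in (P2) is dominated by a binomial variable of mean $\delta/64$, and exceeds $\delta/8$ with probability at most $2^{-\delta/8}\le1/(2m^2)$. Hence at least half of the equally likely choices satisfy (P2), and the number of plans for $(\sigma,J)$ is at least
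\[
\frac12\prod_{e\in J}(N_e/2-\beta_e)^\delta.
\]

\paragraph{Few plans give the same result.}
The exchanges made for $(u,v)\in J$ raise $w(u,v)$ by exactly $2\delta$ and lower $w(v,u)$ by the same amount. An exchange that involves $x$ but not $y$ can affect their comparison only if $U_t(y)$ is in the same cell. By (P2), applied to both $(x,y)$ and $(y,x)$, such exchanges affect this comparison on at most $\delta/4$ ballots. They therefore change $w(x,y)$ by at most $\delta/2$.

It follows that in $\sigma'$ every edge $e\in J$ has weight greater than $d(e)-\delta+2\delta-\delta/2=d(e)+\delta/2$. Every other constrained edge has weight at most $d(e)+\delta/2$. Thus $\sigma'$ alone determines $J$.

Each voter on the list of $e=(u,v)$ belongs to $T_e$ and prefers $u$ to $v$ in $\sigma'$. There are at most $N_e/2+\beta_e$ such voters, because $\sigma$ is balanced and at most $2K\delta$ exchanges involve $u$ or $v$. The lists and $\sigma'$ determine $\sigma$. So any one outcome $\sigma'$ arises from at most
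\[
Z(J)=\prod_{e\in J}(N_e/2+\beta_e)^\delta
\]
triples $(\sigma,J,\text{plan})$, all with the same $J$.

Give each triple the weight $1/Z(J)$. The total weight is at most $|\Omega|$. By \eqref{eq:ratio}, the triples with a given $\sigma\in\mathcal A$ have total weight at least
\[
\frac12\sum_{J\subseteq F(\sigma)}2^{-|J|}\ \ge\ \frac12\left(\frac32\right)^{Kc/4}.
\]
This proves \eqref{eq:one}.

\paragraph{All staircases.}
Suppose that a valid staircase on $Y$ has more than $D|Y|$ near ties. They cover at least $2KL|Y|$ unordered pairs, so \cref{lem:pyber} applies. Restricted to the vertices of the resulting subgraph, the staircase is still valid and has a set $F$ as above. It therefore suffices to sum \eqref{eq:one} over all sets $C$ and all staircases on them.

The function $d$ is determined by a maximum spanning tree for $d$ and the values on that tree, since $d(x,y)$ equals the minimum on the tree path from $x$ to $y$. So the number of choices with $|C|=c$ is at most
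\[
m^c\cdot c^{c-2}(2n+1)^{c-1}\cdot(m+1)^{2c}\le(12m^4n)^c\le2^{8Lc}.
\]
The right side of \eqref{eq:one} is at most $2\cdot2^{-16Lc}$. The total failure probability is at most $3m^3e^{-K}+\sum_{c\ge2}2\cdot2^{-8Lc}\le(mn)^{-10}$.
\end{proof}

\subsection{Expected time}
\label{sec:time}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given any $n$ ballots on $m$ candidates, outputs the set of Schulze winners and a Schulze ranking, with error probability at most $(mn)^{-3}$. On an election with noise $R\ge1$, its expected time over the ballots and its own random choices is $\tO(\MM(m,\lceil n^2/R\rceil))$. The algorithm is not given $R$.
\end{theorem}

\begin{proof}
For each power of two $\delta\le n$, start a separate run of \cref{lem:estimate} followed by \cref{alg:sort,alg:winners}. Interleave these at most $L+1$ runs, and return the output of the first to finish. This output is correct whenever \eqref{eq:estimate} holds in every run, which gives the error bound. For the time bound it suffices to find one fast run.

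If $R<(2048K^2)^2$, take $\delta=1$. This run counts no edges. Otherwise take the largest power of two $\delta\le\sqrt R/(1024K)$, which is at least $K$. By \cref{thm:sparse} the ballots are $\delta$-sparse with high probability, and then by \cref{lem:counts} counting takes expected time $O(nmL^3)$. In both cases the estimates take time $\tO(\MM(m,\lceil n^2/R\rceil))$, since $R\le n$. By \cref{lem:search,lem:settled}, the remaining work takes expected time $O(m^2L^2)$.

The estimates or the sparsity fail with probability $O((mn)^{-5})$. Even then the run makes at most $m$ calls and counts each edge at most once, so it finishes in $O(nm^2+m^3\log m)$ further time. This adds $O(1)$ to the expectation.
\end{proof}

\begin{corollary}\label{cor:models}
Suppose that the voters are independent, and that each follows one of the distributions of \cref{lem:models} with parameter at least $\gamma$. Different voters may follow different distributions. Then the algorithm of \cref{thm:main} takes expected time $\tO(\MM(m,n)/\gamma)$. For constant $\gamma>0$ and $n=m^k$, this is $m^{2+o(1)}$ if $k\le1/2$, and $nm^{1+1/(4k)+o(1)}$ if $k\ge1/2$.
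\end{corollary}

\begin{proof}
On every input, the run with $\delta=1$ bounds the expected time by $\tO(n\cdot\MM(m,n))$. This suffices if $\gamma n<80L$. Otherwise, by a Chernoff bound, the sets $W_t$ give noise at least $\gamma n/2$ except with probability $m^2e^{-\gamma n/8}\le(mn)^{-8}$. Condition on these sets and the fixed utilities, and apply \cref{thm:main} and \eqref{eq:mm}.
\end{proof}

\section{Barriers to improvement}
\label{sec:barriers}

\subsection{Tallying noisy ballots}

One might hope that noise would speed up the computation of the whole graph. It does not.

\begin{theorem}\label{thm:tally}
Suppose that the weighted majority graph of every election with $m$ candidates, $2n$ voters and noise $n$ can be computed in expected time $T$, with error probability at most $1/6$. Then the graph of any $n$ ballots can be computed in expected time $2T+\tO(mn+m^2)$, with error probability at most $1/3$.
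\end{theorem}

\begin{proof}
Draw $n$ uniformly random ballots. Tally them once together with the given ballots, and once together with $n$ ballots on which all candidates are tied. Subtract the results.
\end{proof}

By the equivalence of Sornat et al.~\cite{SVX}, tallying $n=\Theta(m)$ noisy ballots as quickly as we find their winners would therefore compute arbitrary dominance products in time $m^{\omega+o(1)}$. We know of no such algorithm.

\subsection{Few voters or little noise}

The \emph{dominating pairs} problem asks, for sets $A,B\subset\mathbb R^d$, whether some $a\in A$ and $b\in B$ satisfy $a\le b$ in every coordinate. We give a version of the reduction of Sornat et al.~\cite{SVX} that survives noise.

\begin{lemma}\label{lem:reduction}
Let $q=\lceil\sqrt{8R\ln m}\,\rceil$, where $R\ge1$, and let $n\ge R+(4d+42)q$. Dominating pairs for $m-3$ points in $\mathbb R^d$ reduces, in time $\tO(mn)$ and with error probability at most $m^{-2}$, to finding one Schulze winner in an election with $m$ candidates, $n$ voters and noise $R$.
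\end{lemma}

\begin{proof}
The candidates are the points and three others, $x$, $y$ and $z$. For each coordinate, rank the points in increasing order of that coordinate, putting $A$ before $B$ when values are equal. Cast this ballot twice, once with $x,y,z$ tied at the top and once with them tied at the bottom. This gives $w(a,b)=2d-4\nu(a,b)$, where $\nu(a,b)$ is the number of coordinates in which $a$ exceeds $b$.

For disjoint sets $S$ and $T$, the two ballots $S>T>\text{rest}$ and $\text{rest}>S>T$, with ties inside each group, add $2$ to the margins from $S$ to $T$ and change no other pair. This is McGarvey's device~\cite{McG53}. With $d+21$ such pairs of ballots we obtain, for all $a\in A$ and $b\in B$,
\[
w(a,b)=6-4\nu(a,b),\qquad w(x,a)=w(b,y)=w(y,z)=w(z,b)=8,\qquad w(z,x)=4.
\]
All other pairs involving $x$, $y$ or $z$ have margin zero.

If there is a dominating pair, then $x$ reaches everyone with strength at least $6$, while edges into $x$ have weight at most $4$. So $x$ is the only winner. If there is none, edges leaving $\{x\}\cup A$ have weight at most $2$, and so $z$ beats $x$.

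Now repeat these $4d+42$ ballots $q$ times, add $R$ uniformly random ballots, and pad with ballots on which all candidates are tied. By Hoeffding's inequality, with probability at least $1-m^{-2}$ the random ballots change every margin by less than $q$. The gaps used above have become $2q$, so both conclusions still hold.
\end{proof}

\begin{theorem}\label{thm:seth}
Fix $0<k\le1/2$ and $\varepsilon>0$. Under the randomized strong exponential time hypothesis, no algorithm finds a Schulze winner, with error probability at most $1/4$, in expected time $O(m^{2-\varepsilon})$ on all elections with $n=\Theta(m^k)$ voters and noise $n/2$.
\end{theorem}

\begin{proof}
Under this hypothesis, deciding whether two sets of $\Theta(m)$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2m\rceil$, contain an orthogonal pair takes randomized time $m^{2-o(1)}$~\cite{Wil05}. Vectors $a$ and $b$ are orthogonal exactly when $a\le\mathbf 1-b$. For large $m$, \cref{lem:reduction} applies with $R=\lceil n/2\rceil$ and takes time $\tO(m^{3/2})$.
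\end{proof}

The lemma also limits how far the noise assumption can be weakened. An $\tO(\MM(m,n))$ time bound for noise $R=n^{o(1)}$ would solve dominating pairs for $m$ points in $m$ dimensions in time $m^{\omega+o(1)}$.

\section{Conclusions}

For elections with noise $\Omega(n)$, we can find all Schulze winners and a Schulze ranking, with high probability, in expected time $\tO(\MM(m,n))$. For $n=m^k$, the exponent is conditionally optimal when $k\le1/2$, and exceeds that of the input size by $1/(4k)$ otherwise. The speedup relies on fast matrix multiplication, and we make no claim that it is practical.

It remains open whether the dependence on $n/R$ is right, and whether the algorithm can be made free of errors. Our time bound also needs noise on every pair of candidates. It gives nothing for Mallows ballots of fixed dispersion, where a typical candidate moves only a constant number of positions.

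\end{document}
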